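\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathrm{Var}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A short proof of the central limit theorem for Monte Carlo integration
on $[0,1]^d$ using a Dirichlet determinantal point pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note deals with Monte Carlo integration on $[0,1]^d$ when the $N$ nodes
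form a determinantal point process (DPP) with Dirichlet kernel. Coeurjolly,
Mazoyer and Amblard proved that an integrand with Sobolev regularity $s$ gives a
variance $\mathcal O(N^{-1-(2s\wedge1)/d})$, and that the error is
asymptotically Gaussian for bounded integrands with $s>1/2$ ($s\ge1/2$ if
$d=1$). Their central limit theorem relies on Soshnikov's cumulant estimates when
$d>1$ and on random matrix theory when $d=1$. We derive the whole theorem from
the elementary variance formula for a projection DPP. Written as a sum of squared
distances, this formula shows that the variance is stable under a change of
weight, uniformly in $N$, and this stability gives the Gaussian limit in every
dimension. The proof also covers $s=1/2$ for all $d$, and unbounded integrands.
\end{abstract}

\section*{Introduction}

We consider the estimation of $\mu(f)=\int_{[0,1]^d}f(u)\de u$ by the average
$\widehat\mu_N(f)$ of $f$ over $N$ random nodes. Independent nodes give a
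variance of order $N^{-1}$. Bardenet and Hardy \cite{BH} obtained the order
$N^{-1-1/d}$ for continuously differentiable integrands by drawing the nodes from
a determinantal point process (DPP). Coeurjolly, Mazoyer and Amblard
\cite[Theorem~3.1]{CMA} reached this order, with a central limit theorem (CLT),
for integrands having about half a derivative. Their nodes form the Dirichlet
DPP, which is built from a rectangle of Fourier frequencies.

The difficult part of that theorem is the CLT, and it is imported from two
different places. When $d>1$, the variance of $N\widehat\mu_N(f)$ diverges, and
\cite{CMA} applies a theorem of Soshnikov \cite{So02}, proved by estimating
cumulants of all orders. One could instead expand a Fredholm determinant and
bound commutators, as Breuer and Duits do in \cite{BD}. When $d=1$, the variance
stays bounded and these arguments do not give a CLT. The nodes are then the
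rescaled eigenangles of a Haar unitary matrix, and the CLT is a form of the
strong Szeg\H{o} theorem \cite{Sz,Jo}. Its many proofs include those by
combinatorial identities \cite{So00}, by characters \cite{DE}, and by orthogonal
polynomials or operator determinants \cite[Chapter~6]{Si}. The recent elementary
treatment of Klich and Rajagopal \cite{KR} combines a Helton--Howe--Pincus
identity with a trace-norm estimate which decouples the two ends of the frequency
interval.

In this note, one inequality replaces both imported theorems. The second
derivative of the log-Laplace transform of $N\widehat\mu_N(f)$ is a variance
under a weighted Dirichlet DPP. If the logarithm of the weight moves by at most
$\varepsilon$, this variance moves by a factor at most $\e{2\varepsilon}$,
whatever the value of $N$. To see it, one only has to choose a basis which is
orthogonal for both weights. When $d>1$, we compare with the weight $1$. When
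$d=1$, we compare with a weight $|q|^{-2}$, $q$ a polynomial, for which the
variance can be read off from an explicit basis. No cumulant beyond the second,
no operator determinant and no kernel asymptotics are needed.

The ingredients have predecessors. Deducing a CLT from the variances of weighted
DPPs is the method of Berman \cite{Be}, who evaluates them through Bergman kernel
asymptotics. The argument closest to our case $d>1$ is that of Kordyukov
\cite[Section~2]{Ko}, on symplectic manifolds: he compares the variances for
weights tending to $1$, by an inversion formula for the weighted projection and
commutator estimates. On a finite ground set, the comparison inequality is the
Hessian stability of Barthe's objective, proved with Schur complements by
Jambulapati, Li and Tian \cite[Proposition~4]{JLT}. Approximation by the
Bernstein--Szeg\H{o} weights $|q|^{-2}$ is classical \cite{Sz,Si}, and the
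insensitivity of the one-dimensional limit to the weight is known in great
generality \cite{DK}. Our contribution is the very short proof of the inequality,
and the observation that its uniformity in $N$ also settles the case of bounded
variance.

Section~\ref{sec:back} recalls the two textbook facts that we quote.
Section~\ref{sec:dir} defines the weighted Dirichlet DPPs and gives three
properties of their variances. The main result, Theorem~\ref{thm:main}, is stated
in Section~\ref{sec:MC}, and Section~\ref{sec:concl} comments on the method. The
proofs are collected in Appendix~\ref{sec:proofs}.

\section{Background and notation}\label{sec:back}

Throughout, $B=[0,1]^d$. Integrands are real-valued, while $L^2$ spaces and
linear spans are complex. Given nodes $u_1,\dots,u_N\in B$, we put
$S_N(f)=\sum_{a=1}^Nf(u_a)$.

\subsection{Determinantal point processes}

Let $e_1,\dots,e_N$ be continuous functions, orthonormal in $L^2(B)$, and let
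$K(x,y)=\sum_ae_a(x)\overline{e_a(y)}$. The projection DPP of this family is the
point process whose $k$th order intensity is $\det[K(x_a,x_b)]_{a,b=1}^k$ for
every $k$. It has exactly $N$ points. Listed in random order, they have the joint
density
\begin{equation}\label{eq:density}
\frac1{N!}\,\bigl|\det[e_a(u_b)]_{a,b=1}^N\bigr|^2,
\end{equation}
see e.g.\ \cite[Chapter~4]{HKPV}. For $f\in L^2(B)$, the intensities of orders
one and two give $\EE S_N(f)=\int_Bf(x)K(x,x)\de x$ and
\begin{align}
\VV[S_N(f)]
&=\int_Bf(x)^2K(x,x)\de x-\int_{B^2}f(x)f(y)|K(x,y)|^2\de x\de y\nonumber\\
&=\sum_{a=1}^N\Bigl(\|fe_a\|^2-\sum_{b=1}^N|\langle fe_a,e_b\rangle|^2\Bigr).
\label{eq:varDPP}
\end{align}

\subsection{Laplace transforms}\label{ssec:laplace}

We use the continuity theorem for moment generating functions \cite{Cu} in the
following form. If $\sigma^2\ge0$ and $\EE\,\e{tZ_N}\to\e{t^2\sigma^2/2}$ for
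every $t\in\RR$, then $Z_N\to\mathcal N(0,\sigma^2)$ in distribution. Here
$\mathcal N(0,0)$ is the point mass at $0$.

\section{The $(N,d)$-Dirichlet DPP and its weighted versions}\label{sec:dir}

\subsection{The $(N,d)$-Dirichlet DPP}

For $j\in\ZZ^d$, let $\phi_j(x)=\e{2\ii\pi j^\top x}$ and
$\widehat f(j)=\langle f,\phi_j\rangle$. Given positive integers $n_1,\dots,n_d$
with product $N$, let
\[
E_N=\prod_{i=1}^d\{0,\dots,n_i-1\},\qquad
H_N=\mathrm{span}\{\phi_j:j\in E_N\}.
\]
The $(N,d)$-Dirichlet DPP is the projection DPP of the family
$(\phi_j)_{j\in E_N}$. Its intensity is $K(x,x)=N$. From now on, $\EE$ and $\VV$
refer to this process.

\subsection{Weighted versions}

A \emph{weight} is a continuous function $w:B\to(0,\infty)$. We write
$\langle\cdot,\cdot\rangle_w$, $\|\cdot\|_w$ and $\dist_w$ for the inner product,
norm and distance of $L^2(w)=L^2(B,w(x)\de x)$. Let $\PP_w$ be the probability on
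$B^N$ with density proportional to
\begin{equation}\label{eq:Pw}
\bigl|\det[\phi_j(u_a)]_{j\in E_N,\,1\le a\le N}\bigr|^2\prod_{a=1}^Nw(u_a),
\end{equation}
and let $V_w(f)$ be the variance of $S_N(f)$ under $\PP_w$. The weight $w=1$
gives back the Dirichlet DPP. We first put \eqref{eq:varDPP} in geometric form.

\begin{proposition}\label{prop:dist}
Let $f\in L^2(B)$. For every basis $\psi_1,\dots,\psi_N$ of $H_N$ which is
orthogonal in $L^2(w)$,
\begin{equation}\label{eq:dist}
V_w(f)=\sum_{a=1}^N\frac{\dist_w(f\psi_a,H_N)^2}{\|\psi_a\|_w^2}.
\end{equation}
\end{proposition}

We shall use this formula with three bases. The first one is adapted to two
weights at once, and gives the comparison inequality.

\begin{proposition}\label{prop:comp}
Let $f\in L^2(B)$ and let $w,w'$ be weights such that
$\|\log w-\log w'\|_\infty\le\varepsilon$. Then, for every $N$,
\[
\e{-2\varepsilon}\,V_w(f)\le V_{w'}(f)\le\e{2\varepsilon}\,V_w(f).
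\]
\end{proposition}

The second one gives an exact value in dimension one.

\begin{proposition}\label{prop:exact}
Let $d=1$ and write $z=\e{2\ii\pi x}$. Let
$f=\sum_{|k|\le r}\widehat f(k)z^k$ be real, with $r\ge1$. Let $q$ be a
polynomial of degree $m$ with no zero in the closed unit disc, and let
$w=|q(z)|^{-2}$. If $N\ge m+2r$, then
\[
V_w(f)=\sum_{k}|k|\,|\widehat f(k)|^2.
\]
\end{proposition}

\section{Numerical integration with the Dirichlet DPP}\label{sec:MC}

\subsection{Objective}

We study the estimator $\widehat\mu_N(f)=S_N(f)/N$ of $\mu(f)=\int_Bf(u)\de u$
for $f$ in the Sobolev space
\[
\mathcal H^s(B)=\Bigl\{f\in L^2(B):\
\sum_{j\in\ZZ^d}(1+\|j\|_\infty)^{2s}|\widehat f(j)|^2<\infty\Bigr\}.
\]
The definition in \cite{CMA} also asks that $f$ take equal values on opposite
faces of $B$, which we do not need. As in \cite{CMA}, the limit $N\to\infty$ is
taken along a sequence of rectangles $E_N$ such that
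\begin{equation}\label{eq:regime}
n_iN^{-1/d}\to\kappa_i\in(0,\infty),\qquad i=1,\dots,d.
\end{equation}

\subsection{Case of $d$-dimensional integrands}

The third basis is the Fourier basis. It yields the variance formula of
\cite[Proposition~3.1]{CMA}, in a form suited to dominated convergence.

\begin{proposition}\label{prop:var}
For $f\in L^2(B)$, we have $\EE\,\widehat\mu_N(f)=\mu(f)$ and
\begin{equation}\label{eq:var}
\VV[\widehat\mu_N(f)]=\frac1N\sum_{j\in\ZZ^d}p_N(j)\,|\widehat f(j)|^2,
\qquad p_N(j)=1-\prod_{i=1}^d\Bigl(1-\frac{|j_i|}{n_i}\Bigr)_+.
\end{equation}
\end{proposition}

\begin{thm}\label{thm:main}
Let $d\ge1$ and $f\in\mathcal H^s(B)$, and let $N\to\infty$ according to
\eqref{eq:regime}.

(i) If $0<s<1/2$, then $\VV[\widehat\mu_N(f)]=\mathcal O(N^{-1-2s/d})$.

(ii) If $s\ge1/2$, then
\[
N^{1+1/d}\,\VV[\widehat\mu_N(f)]\to
\sigma^2(f):=\sum_{j\in\ZZ^d}\Bigl(\sum_{i=1}^d\frac{|j_i|}{\kappa_i}\Bigr)
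|\widehat f(j)|^2 .
\]

(iii) If $s\ge1/2$, then, in distribution,
\[
\sqrt{N^{1+1/d}}\,\bigl(\widehat\mu_N(f)-\mu(f)\bigr)\to
\mathcal N(0,\sigma^2(f)).
\]
\end{thm}

This contains \cite[Theorem~3.1]{CMA}, where (ii) and (iii) require $s>1/2$ when
$d>1$, and (iii) requires $f$ to be bounded. The space $\mathcal H^{1/2}$ is the
expected one: see \cite{Jo,DE} for $d=1$, and \cite[Theorem~III.2]{DL} for free
fermions in $\RR^d$.

\subsection{Case of integrands with fewer variables}

As in \cite{CMA}, the same nodes can serve in lower dimension. Let
$I\subseteq\{1,\dots,d\}$ have $\iota\ge1$ elements, and write
$x_I=(x_i)_{i\in I}$.

\begin{corollary}\label{cor:proj}
Let $f_I\in\mathcal H^s([0,1]^\iota)$. Statements (i)--(iii) hold, with the same
powers of $N$, for the estimator $N^{-1}\sum_af_I((u_a)_I)$ of the integral of
$f_I$. The limiting variance is
$\sum_{j\in\ZZ^I}\bigl(\sum_{i\in I}|j_i|/\kappa_i\bigr)|\widehat f_I(j)|^2$.
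\end{corollary}

\section{Conclusion}\label{sec:concl}

The rates and the CLT both come from formula \eqref{eq:dist}. The proof is short
because the weight is changed in the variance rather than in the Laplace
transform. An error $\varepsilon$ in $\log w$ can multiply the integral of
\eqref{eq:Pw} by $\e{N\varepsilon}$, but it multiplies $V_w(f)$ by at most
$\e{2\varepsilon}$. An approximating weight can therefore be fixed before $N$
tends to infinity, and no rate of approximation is required. The method does use
that the kernel is a projection, so it does not recover \cite{So02} for general
kernels.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:dist}}

\begin{proof}
We may assume that $\|\psi_a\|_w=1$, so that the functions $e_a=\sqrt w\,\psi_a$
are orthonormal in $L^2(B)$. Replacing the basis $(\phi_j)$ of $H_N$ by
$(\psi_a)$ multiplies the determinant in \eqref{eq:Pw} by a nonzero constant.
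Hence $\PP_w$ has the density \eqref{eq:density}. By Pythagoras' theorem, the
$a$th term of \eqref{eq:varDPP} is
\[
\|f\psi_a\|_w^2-\sum_{b=1}^N|\langle f\psi_a,\psi_b\rangle_w|^2
=\dist_w(f\psi_a,H_N)^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

\begin{proof}
By the spectral theorem for Hermitian matrices, $H_N$ has a basis which is
orthogonal in both $L^2(w)$ and $L^2(w')$. Use it in \eqref{eq:dist}. Passing
from $w$ to $w'$ multiplies every squared norm, and therefore every squared
distance to $H_N$, by a factor between $\e{-\varepsilon}$ and $\e{\varepsilon}$.
So each quotient is multiplied by a factor between $\e{-2\varepsilon}$ and
$\e{2\varepsilon}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
Here $H_N=\mathrm{span}\{1,z,\dots,z^{N-1}\}$. The functions $\psi_j=z^jq(z)$,
$j\in\ZZ$, are orthonormal in $L^2(w)$. Since $1/q$ is holomorphic near the
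closed unit disc,
\begin{equation}\label{eq:orth}
\langle z^l,\psi_j\rangle_w=\int_0^1\frac{z^{l-j}}{q(z)}\de x=0
\qquad\text{for }l>j.
\end{equation}
Thus $\psi_j\perp H_N$ for $j<0$, whereas $\psi_j\in H_N$ for $0\le j<2r$ because
$N\ge m+2r$. From $f\psi_j=\sum_{|k|\le r}\widehat f(k)\psi_{j+k}$ and
$|\widehat f(-k)|=|\widehat f(k)|$, we get
\begin{equation}\label{eq:half}
\sum_{j=0}^{r-1}\dist_w(f\psi_j,H_N)^2
=\sum_{j=0}^{r-1}\sum_{k<-j}|\widehat f(k)|^2
=\frac12\sum_k|k|\,|\widehat f(k)|^2.
\end{equation}

We now complete $\psi_0,\dots,\psi_{r-1}$ to a basis. The reflection
$g^*=z^{N-1}\overline g$ is a conjugate-linear isometry of $L^2(w)$ which maps
$H_N$ onto itself, and $(fg)^*=fg^*$ since $f$ is real. Let
\[
L=\mathrm{span}\{\psi_0,\dots,\psi_{r-1}\},\qquad
M=\mathrm{span}\{z^l:r\le l<N-r\}=M^*.
\]
The elements of $L^*$ involve only powers $z^l$ with $l\ge N-r-m\ge r$. So
\eqref{eq:orth} gives $L\perp L^*$ and $L\perp M$, and by reflection
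$L^*\perp M$. Counting dimensions, $H_N=L\oplus M\oplus L^*$.

Apply \eqref{eq:dist} to the basis made of the $\psi_j$ and $\psi_j^*$,
$0\le j<r$, and of any orthonormal basis of $M$. The $\psi_j$ contribute
\eqref{eq:half}. The $\psi_j^*$ contribute the same amount, by reflection. The
remaining vectors contribute nothing, since $fM\subseteq H_N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}

\begin{proof}
The estimator is unbiased because $K(x,x)=N$. By \eqref{eq:dist} with $w=1$ and
Parseval's identity,
\[
\VV[S_N(f)]=\sum_{k\in E_N}\dist_1(f\phi_k,H_N)^2
=\sum_{k\in E_N}\ \sum_{j:\,k+j\notin E_N}|\widehat f(j)|^2.
\]
For a given $j$, the number of $k\in E_N$ such that $k+j\notin E_N$ is
$N-\prod_i(n_i-|j_i|)_+=Np_N(j)$. It remains to divide by $N^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{eq:regime}, $C=\sup_N\sum_iN^{1/d}/n_i$ is finite. For
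$0<\alpha\le1$,
\begin{equation}\label{eq:dom}
0\le p_N(j)\le\min\Bigl(1,\sum_{i=1}^d\frac{|j_i|}{n_i}\Bigr)
\le\bigl(CN^{-1/d}\|j\|_\infty\bigr)^{\alpha}.
\end{equation}

\noindent(i) Insert \eqref{eq:dom} with $\alpha=2s$ in \eqref{eq:var}.

\medskip
\noindent(ii) For fixed $j$, we have $N^{1/d}p_N(j)\to\sum_i|j_i|/\kappa_i$. By
\eqref{eq:dom} with $\alpha=1$, dominated convergence applies in \eqref{eq:var}.

\medskip
\noindent(iii) The variable under study is
\[
Z_N(f)=\delta_N\bigl(S_N(f)-N\mu(f)\bigr),\qquad
\delta_N=N^{-(1-1/d)/2}\le1.
\]
Subtracting a constant from $f$, we may assume that $\mu(f)=0$.

Suppose first that $f$ is a trigonometric polynomial, and let
$\Lambda_N(t)=\log\EE\,\e{tZ_N(f)}$. Then $\Lambda_N(0)=\Lambda_N'(0)=0$, and
$\Lambda_N''(t)$ is the variance of $Z_N(f)$ after the law of the nodes has been
multiplied by $\e{tZ_N(f)}=\prod_a\e{t\delta_Nf(u_a)}$ and normalized. In other
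words,
\[
\Lambda_N''(t)=\delta_N^2\,V_{w_t}(f),\qquad w_t=\e{t\delta_Nf}.
\]
Proposition~\ref{prop:comp}, applied to the weights $1$ and $w_t$, gives
\begin{equation}\label{eq:sandwich}
\e{-2|t|\delta_N\|f\|_\infty}\Lambda_N''(0)\le\Lambda_N''(t)\le
\e{2|t|\delta_N\|f\|_\infty}\Lambda_N''(0),
\end{equation}
and $\Lambda_N''(0)\to\sigma^2(f)$ by (ii). We claim that
$\Lambda_N''(t)\to\sigma^2(f)$ for each $t\in\RR$.

If $d>1$, then $\delta_N\to0$ and the claim follows from \eqref{eq:sandwich}.

If $d=1$, then $\delta_N=\kappa_1=1$ and $w_t=|h(z)|^{-2}$, where
$h(z)=\exp\bigl(-t\sum_{k>0}\widehat f(k)z^k\bigr)$ is entire, has no zeros and
does not depend on $N$. Its Taylor polynomials converge to it uniformly on the
closed unit disc. Given $\varepsilon>0$, one of them, $q$, therefore has no zero
in that disc and satisfies $\bigl|\log|q|^2-\log|h|^2\bigr|\le\varepsilon$ there.
By Propositions~\ref{prop:comp} and~\ref{prop:exact}, for all large $N$,
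\[
\e{-2\varepsilon}\sigma^2(f)\le\Lambda_N''(t)\le\e{2\varepsilon}\sigma^2(f).
\]
As $\varepsilon$ is arbitrary, the claim holds in this case too.

In every dimension, \eqref{eq:sandwich} bounds $\Lambda_N''$ on compact sets,
uniformly in $N$. By dominated convergence,
\[
\Lambda_N(t)=\int_0^t(t-\tau)\Lambda_N''(\tau)\de\tau\to\frac{t^2}2\sigma^2(f).
\]
By Section~\ref{ssec:laplace}, this proves (iii) for trigonometric polynomials.

For a general $f\in\mathcal H^{1/2}(B)$, consider the real trigonometric
polynomials $f_r=\sum_{\|j\|_\infty\le r}\widehat f(j)\phi_j$. For $t\in\RR$,
\[
\bigl|\EE\,\e{\ii tZ_N(f)}-\EE\,\e{\ii tZ_N(f_r)}\bigr|
\le|t|\,\EE|Z_N(f-f_r)|\le|t|\,\VV[Z_N(f-f_r)]^{1/2}.
\]
Applying (iii) to $f_r$ and (ii) to $f-f_r$, we obtain
\[
\limsup_{N\to\infty}\bigl|\EE\,\e{\ii tZ_N(f)}-\e{-t^2\sigma^2(f_r)/2}\bigr|
\le|t|\,\sigma(f-f_r).
\]
Now $\sigma^2(f_r)$ is a partial sum of the convergent series $\sigma^2(f)$, and
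$\sigma^2(f-f_r)$ is its remainder. Letting $r\to\infty$ gives
$\EE\,\e{\ii tZ_N(f)}\to\e{-t^2\sigma^2(f)/2}$, which is (iii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:proj}}

\begin{proof}
As in \cite{CMA}, apply Theorem~\ref{thm:main} to $f(x)=f_I(x_I)$. Its
coefficient $\widehat f(j)$ equals $\widehat f_I(j_I)$ if $j_i=0$ for all
$i\notin I$, and vanishes otherwise.
\end{proof}

\end{document}
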